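# Gradient Descent on a Two-Layer Linear Network Is a Universal Online Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a linear neuron cannot learn certain simple classes with few mistakes, whatever feature map it is given. Amid and Warmuth showed that squaring the weights overcomes this barrier for sparse targets. We show that one further change removes it for all targets. The change is to let the bottom layer share its weights, so that the prediction is $\boldsymbol u^\top\Phi(x)\boldsymbol u$ for a fixed symmetric feature matrix $\Phi(x)$ of bounded norm. For every class of Littlestone dimension $d$, there is a feature map on which gradient descent with learning rate one makes at most $4.56\,d$ mistakes. No deterministic algorithm can guarantee fewer than $d$. With arbitrary labels and convex Lipschitz losses, gradient descent on the unit sphere has regret $O(\sqrt{dT\log(eT/d)})$. It also learns every real-valued class that is online learnable at all.

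The feature matrices do not commute, and this is necessary. With diagonal matrices, a constant step size and a constant margin, the best possible bound equals the one-way communication complexity of the class, up to constants. This quantity can be arbitrarily large when $d=2$.

## 1. Introduction

The Perceptron and Winnow (Littlestone, 1988) are the standard examples of additive and multiplicative updates. The Perceptron is gradient descent (GD) on a linear neuron, and feature maps make it applicable to many classes. Their power is limited, however. Learning one column of an $n\times n$ Hadamard matrix under the squared loss takes $\Omega(n)$ examples with every kernel, while multiplicative updates need $O(\log n)$ (Warmuth and Vishwanathan, 2005). Most concept classes have no large-margin embedding (Ben-David et al., 2002).

Amid and Warmuth (2020a) located the fault in the neuron and not in GD. They wrote each weight as $w_i=u_i^2$ and proved that GD on the $u_i$ has the worst-case guarantees of Winnow, Hedge and exponentiated gradient (EG). This raises a general question. *If a two-layer linear network may choose its feature map as freely as a kernel method does, what can GD learn with it?*

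Their *diagonal* network, with one feature per concept, learns a finite class $\mathcal C$ with $O(\log|\mathcal C|)$ mistakes. The best bound over all algorithms is the Littlestone dimension $d$, which can be constant for infinite classes. We show that the diagonal network cannot close this gap and that a network with one shared filter can. The latter computes $\boldsymbol u^\top\Phi(x)\boldsymbol u$ for a symmetric matrix $\Phi(x)$, and it is trained by the same update as the diagonal network. We prove the following bounds for suitable feature maps.

- On noise-free sequences, GD makes $O(d)$ mistakes (Theorem 2).
- On arbitrary sequences, GD has the regret bounds of Hedge and EG, with $d\log(eT/d)$ in place of the logarithm of the number of features (Theorem 4).
- If any algorithm has average regret $\epsilon\ge 1/T$ on a real-valued class, then GD has average regret at most $16\,\epsilon^{1/4}$ (Theorem 6).

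We also determine the power of the diagonal network. Table 1 compares the two under the same learning rate, margin and norm bound.

| Feature matrices | Any finite class | Lines in $\mathbb F_p^2$ | Hidden matching on $n$ points |
|---|---|---|---|
| Diagonal | one-way communication complexity | $\Theta(\log p)$ | $\Omega(\sqrt n)$ |
| Symmetric | Littlestone dimension | $O(1)$ | $O(\log n)$ |

Table 1: The number of updates made by GD with the best feature map, up to constants (Section 6).

These results concern the number of examples. As with kernels, the feature map depends on the class but not on the target or the data. It may be large and expensive to compute.

**Previous work.** Amid and Warmuth (2020b) extended their reparameterization to other continuous-time mirror descent updates. Li et al. (2022) showed that commuting parameterizations give mirror flows and that every mirror flow arises in this way. Ghai et al. (2022) and Barakat et al. (2026) proved regret bounds for discrete GD when it is compatible with a mirror map. These analyses work by identifying GD with mirror descent. Our parameterizations do not commute, and our proofs use no mirror map. Warmuth et al. (2021) showed that a fully connected input layer with rotation-invariant initialization loses the advantage of the diagonal network.

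Two universality theorems are closest to ours. Srebro et al. (2011) showed that mirror descent has nearly optimal regret for a broad family of convex problems, once its update is tailored to the problem. Abbe and Sandon (2020) and Abbe et al. (2021) showed that stochastic GD can emulate any learner on i.i.d. data, using a nonlinear network that stores the sample and runs the learner as a circuit. Their networks have polynomial size for efficient learners, and ours need not. In exchange, our model is quadratic in its parameters, our bounds hold on every sequence, and our mistake bound is optimal up to a constant.

Our weights are indexed by the mistake histories of an online algorithm. This idea comes from the experts of Ben-David et al. (2009). Their experts depend on the history and on the trial number, so they cannot serve as fixed features. The work is to make gradient steps generate them. Section 6 draws on the connection between one-way communication and learning due to Feldman and Xiao (2014), and on hard problems of Aaronson (2004) and Gavinsky et al. (2008).

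**Outline.** Section 2 defines the network. Sections 3, 4 and 5 treat noise-free classification, arbitrary labels and real-valued classes. Section 6 gives the lower bounds for diagonal networks, and Section 7 lists open problems.

**Notation.** Logarithms are natural unless a base is shown. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\boldsymbol e_i$ for a standard basis vector. Superscripts index trials. In matrix products over trials, later factors stand on the left. Index sets may be infinite, but in our constructions every weight vector has finite support.

## 2. Reparameterizing with a Shared Filter

A *feature map* assigns a symmetric matrix $\Phi(x)$ to each instance $x\in\mathcal X$. The bottom layer of the network applies one weight vector $\boldsymbol u$ to every row of $\Phi(x)$. The top layer combines the results with weights $\tilde{\boldsymbol u}$. This is a linear convolutional network with a single filter, and its output is $\hat y=\tilde{\boldsymbol u}^\top\Phi(x)\boldsymbol u$.

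Let $g$ be a subgradient of the loss at $\hat y$. Backpropagation subtracts $\eta g\,\Phi(x)\tilde{\boldsymbol u}$ from $\boldsymbol u$ and $\eta g\,\Phi(x)\boldsymbol u$ from $\tilde{\boldsymbol u}$. Layers that start equal therefore stay equal. We start at a unit vector and rescale after each step:

$$\hat y^t=(\boldsymbol u^t)^\top\Phi(x^t)\boldsymbol u^t,\qquad \boldsymbol u^{t+1}=\frac{\boldsymbol u^t-\eta g^t\,\Phi(x^t)\boldsymbol u^t}{\|\boldsymbol u^t-\eta g^t\,\Phi(x^t)\boldsymbol u^t\|}.\tag{1}$$

For $\Phi(\boldsymbol x)=\operatorname{diag}(\boldsymbol x)$, this is the reparameterized EG update of Amid and Warmuth (2020a, Eq. 20).

Our potential is the length of the unscaled weight vector $\boldsymbol z=\prod_t(I-\eta g^t\Phi(x^t))\,\boldsymbol u^1$. This length is the product of the denominators in (1), so

$$\|\boldsymbol z\|^2=\prod_t\Big(1-2\eta g^t\hat y^t+\eta^2(g^t)^2\,\|\Phi(x^t)\boldsymbol u^t\|^2\Big).\tag{2}$$

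The same potential is used for the Prod algorithm (Cesa-Bianchi et al., 2007) and for Oja's algorithm (Garber, 2023). When the matrices have a common eigenvector, its coefficient bounds $\|\boldsymbol z\|$ from below. We need a substitute for that argument.

We build feature maps from trees. A *learner tree* $\mathcal T$ is a set of finite sequences of pairs $(x,\sigma)\in\mathcal X\times\{\pm1\}$ that contains the empty sequence $\emptyset$ and is closed under prefixes. Each node $\nu$ carries a hypothesis $h_\nu:\mathcal X\to[-1,1]$. Its depth $|\nu|$ is its length, and its *$x$-children* are the extensions $\nu\circ(x,\pm1)$ that lie in $\mathcal T$. Define matrices indexed by $\mathcal T$:

$$H_x\boldsymbol e_\nu=h_\nu(x)\,\boldsymbol e_\nu,\qquad S_x\boldsymbol e_\nu=\sum_{\nu'\text{ an $x$-child of }\nu}\boldsymbol e_{\nu'}.$$

The matrix $H_x$ lets the nodes vote. The matrix $S_x$ passes weight to children, like a creation operator on Fock space. Its columns have disjoint supports and at most two ones each, so $\|S_x\|\le\sqrt2$. A feature matrix must be symmetric, so $S_x$ is always accompanied by $S_x^\top$, which passes weight back to the parents.

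## 3. The Reparameterization of the Standard Optimal Algorithm

Let $\mathcal C$ be a nonempty class of functions from $\mathcal X$ to $\{\pm1\}$. In this section the functions may be partial. A sequence of examples is *realizable* if some $c\in\mathcal C$ satisfies $c(x^t)=y^t$ for all $t$.

The Littlestone dimension $\operatorname{Ldim}(\mathcal C)$ is the largest depth of a complete binary tree, with instances at the inner nodes and labels $\pm1$ on the two outgoing edges, all of whose paths are realizable. The empty class has dimension $-1$. Write $\mathcal C_\nu$ for the concepts consistent with a sequence $\nu$.

> **Algorithm 1** Standard Optimal Algorithm (SOA)
>
> Initialize $\nu=\emptyset$. For $t=1,2,\dots$:
> 1. Receive $x^t$.
> 2. Predict the label $h_\nu(x^t)=\operatorname{argmax}_{y}\operatorname{Ldim}(\mathcal C_{\nu\circ(x^t,y)})$, with ties going to $+1$.
> 3. Receive $y^t$. If the prediction was wrong, append $(x^t,y^t)$ to $\nu$.

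> **Algorithm 2** GD on the hinge loss $[\gamma-y\hat y]_+$
>
> Parameters: feature map $\Phi$, unit vector $\boldsymbol u^1$, learning rate $\eta>0$, margin $\gamma\ge0$. For $t=1,2,\dots$:
> 1. Receive $x^t$.
> 2. Predict the sign of $\hat y^t=(\boldsymbol u^t)^\top\Phi(x^t)\boldsymbol u^t$.
> 3. Receive $y^t$. If $y^t\hat y^t\le\gamma$, apply (1) with $g^t=-y^t$. Otherwise keep the weights.

Every mistake of Algorithm 2 causes an update. For $\gamma=0$, the rescaling affects neither the predictions nor the update times, and it can be omitted.

**Theorem 1 (SOA bound (Littlestone, 1988; Alon et al., 2021b))** *If $\operatorname{Ldim}(\mathcal C)=d$, then the SOA makes at most $d$ mistakes on every realizable sequence. Every deterministic algorithm makes at least $d$ mistakes on some realizable sequence.*

The *SOA tree* consists of the realizable sequences on which the SOA errs in every trial, with the hypotheses $h_\nu$ of Algorithm 1. Its depth is at most $d$. On this tree, set

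$$\Phi(x)=\tfrac45H_x+\tfrac35\big(S_x+S_x^\top\big),\qquad \boldsymbol u^1=\boldsymbol e_\emptyset.\tag{3}$$

**Theorem 2 (Reparameterized SOA bound)** *Let $\operatorname{Ldim}(\mathcal C)=d$. The feature map (3) satisfies $\|\Phi(x)\|\le1$ for all $x$. On every realizable sequence, Algorithm 2 makes at most $4.56\,d$ updates when $\eta=1$ and $\gamma=0$, and at most $8.7\,d$ updates when $\eta=1/2$ and $\gamma=1/8$.*

**Proof** A node $\nu$ has at most one $x$-child, namely $\nu'=\nu\circ(x,-h_\nu(x))$. All concepts in $\mathcal C_{\nu'}$ agree on $x$. Hence $h_{\nu'}(x)=-h_\nu(x)$, and $\nu'$ has no $x$-child. The edges labeled by $x$ thus form a matching. It follows that $\Phi(x)$ is a direct sum of scalars $\pm\frac45$ and orthogonal matrices

$$\frac15\begin{pmatrix}4h&3\\3&-4h\end{pmatrix},\qquad h=\pm1 .$$

This proves the norm bound.

Let $c$ be the target. Discard the trials without an update and consider the first $M$ remaining trials. Let $\Sigma$ be the diagonal matrix whose entry at $\nu$ is the product of $c(x)$ over the instances in $\nu$, where undefined values count as $+1$. Put

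$$A^t=\Sigma\,\big(I+\eta y^t\Phi(x^t)\big)\,\Sigma .$$

For $\eta\le1$, all entries of $A^t$ are non-negative. Its diagonal entries are $1\pm\frac45\eta$, and its entry on an edge labeled by $x^t$ is $\frac35\eta\,y^tc(x^t)=\frac35\eta$.

Since $\Sigma\boldsymbol z=A^M\cdots A^1\boldsymbol e_\emptyset$, each coordinate of $\Sigma\boldsymbol z$ is a sum of non-negative terms, one for each walk from the root. Any single walk therefore gives a lower bound on $\|\boldsymbol z\|$. Take the walk followed by the state of the SOA on these $M$ examples. When the SOA is right, the walk stays in place and collects the factor $1+\frac45\eta$. When the SOA is wrong, the walk moves to a child and collects $\frac35\eta$. The second case occurs at most $d$ times. In particular, the weight vector never vanishes.

For an upper bound we use (2) with $y^t\hat y^t\le\gamma$, as in the Perceptron convergence proof (Novikoff, 1962). Together,

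$$\big(1+\tfrac45\eta\big)^{M}\left(\frac{\frac35\eta}{1+\frac45\eta}\right)^{d}\le\|\boldsymbol z\|\le\big(1+2\eta\gamma+\eta^2\big)^{M/2}.$$

The two settings of the parameters give

$$M\le\frac{d\,\log3}{\log(1.8/\sqrt2)}\le4.56\,d\qquad\text{and}\qquad M\le\frac{d\,\log(14/3)}{\log(1.4/\sqrt{11/8})}\le8.7\,d.\qquad\blacksquare$$

For finite $\mathcal X$, the network has at most $(|\mathcal X|+1)^d$ weights per layer. An exponential dependence on $d$ cannot be avoided. If a network with $N$ weights per layer learns the columns of an $n\times n$ Hadamard matrix with boundedly many updates, then that matrix has sign rank at most $N^2$. Its sign rank is at least $\sqrt n$ (Forster, 2002). Thus $N\ge n^{1/4}$, while $d\le\log_2n$.

## 4. The Reparameterization of Hedge and EG over a Littlestone Class

We now allow arbitrary labels, and we take the concepts to be total. The *regret* against $f$ is $\sum_t\ell^t(\hat y^t)-\sum_t\ell^t(f(x^t))$, where $\ell^t$ is the loss in trial $t$.

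**Theorem 3 (Agnostic bound (Ben-David et al., 2009; Alon et al., 2021a))** *Let $1\le d=\operatorname{Ldim}(\mathcal C)\le T$. For labels $\pm1$ and the absolute loss, Hedge over a set of history-dependent experts has regret $O(\sqrt{dT\log(eT)})$. The optimal regret is $\Theta(\sqrt{dT})$.*

The proof of Theorem 2 fails here. When an instance occurs with both labels, no change of signs makes all the updates non-negative. The weight returned by $S_x^\top$ can then cancel the weight of a good node.

We therefore use several copies of the tree, with different strengths of coupling between parents and children. The weights are polynomials in the coupling strength, and we show that they cannot cancel in all copies at once. For any learner tree and horizon $T$, define

$$\Phi_s(x)=H_x+\frac s3\big(S_x+S_x^\top\big),\qquad s_j=\cos\frac{(2j-1)\pi}{2T+2},$$

$$\Phi(x)=\bigoplus_{j=1}^{T+1}\Phi_{s_j}(x),\qquad\boldsymbol u^1=\frac1{\sqrt{T+1}}\bigoplus_{j=1}^{T+1}\boldsymbol e_\emptyset.\tag{4}$$

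For every complex $s$ with $|s|\le1$, we have $\|\Phi_s(x)\|\le1+2\sqrt2/3<2$. So $|\hat y^t|\le2$, and update (1) is well defined whenever $\eta|g^t|\le1/2$.

**Theorem 4 (Reparameterized agnostic bound)** *Let $1\le d=\operatorname{Ldim}(\mathcal C)\le T$ and $D=5d\log(eT/d)$. Run update (1) with the feature map (4) of the SOA tree. For all instances $x^t$, all numbers $g^t$ with $\eta|g^t|\le1/2$, and every $f$ in the convex hull of $\mathcal C$,*

$$\sum_{t=1}^Tg^t\big(\hat y^t-f(x^t)\big)\le\frac D\eta+3\eta\sum_{t=1}^T(g^t)^2.\tag{5}$$

*In particular:*

*(a) For convex 1-Lipschitz losses and $\eta=\min\{1/2,\sqrt{D/(3T)}\}$, the regret against $f$ is at most $2\sqrt{3DT}$.*

*(b) Let $y^t\in[-1,1]$ and $\sum_t(f(x^t)-y^t)^2\le L$. With $g^t=\hat y^t-y^t$ and $\eta=\frac16\big(1+\sqrt{1+L/(12D)}\big)^{-1}$,*

$$\sum_t(\hat y^t-y^t)^2\le\sum_t\big(f(x^t)-y^t\big)^2+7\sqrt{LD}+48D.$$

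We derive the theorem from a bound that holds for every learner tree. Given a comparator $f:\mathcal X\to[-1,1]$, define numbers $r_\nu$ by $r_\emptyset=1$ and

$$r_{\nu\circ(x,\sigma)}=\begin{cases}r_\nu\,\big(f(x)-h_\nu(x)\big)&\text{if }\sigma\,\big(f(x)-h_\nu(x)\big)>0,\\0&\text{otherwise.}\end{cases}\tag{6}$$

These are products of successive residuals, as in Newton's interpolation formula. We say that the tree *follows* $f$ if it contains the child $\nu\circ\big(x,\operatorname{sign}(f(x)-h_\nu(x))\big)$ whenever $|\nu|<T$, $r_\nu\ne0$ and $f(x)\ne h_\nu(x)$. Let $P_k$ be the supremum of $|r_\nu|$ over the nodes of depth $k$, or zero if there are none.

**Lemma 5 (Regret bound for a learner tree)** *Suppose that the tree follows $f$ and that $\eta|g^t|\le1/2$ for all $t$. For $0<\rho<1$, let*

$$K=\sum_{k=0}^T\binom Tk\Big(\frac3\rho\Big)^{2k}P_k^2 .$$

*Then update (1) with the feature map (4) satisfies*

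$$\sum_tg^t\big(\hat y^t-f(x^t)\big)\le\frac{\log\big((2T+1)K\big)}{2\eta}+6\rho\sum_t|g^t|+3\eta\sum_t(g^t)^2.$$

**Proof** Fix a run of the algorithm. Put $\alpha_t=-\eta g^t$ and $A=\sum_t|\alpha_t|$, and define

$$\boldsymbol v=\prod_t\big(I+\alpha_t(H_{x^t}+S_{x^t})\big)\,\boldsymbol e_\emptyset,\qquad\boldsymbol z(s)=\prod_t\big(I+\alpha_t\Phi_s(x^t)\big)\,\boldsymbol e_\emptyset=\sum_{k=0}^Ts^k\boldsymbol z_k.$$

The vector $\boldsymbol v$ describes an idealized update in which no weight returns to the parents. The actual unscaled weight vector $\boldsymbol z$ satisfies $\|\boldsymbol z\|^2=\frac1{T+1}\sum_j\|\boldsymbol z(s_j)\|^2$.

*Step 1: the idealized update records the comparator exactly.* Since the tree follows $f$, definition (6) gives, for all $x$ and all $|\nu|<T$,

$$\boldsymbol r\cdot(H_x+S_x)\boldsymbol e_\nu=r_\nu h_\nu(x)+r_\nu\big(f(x)-h_\nu(x)\big)=f(x)\,r_\nu .$$

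Before each of the $T$ factors of $\boldsymbol v$ is applied, the vector is supported on finitely many nodes of depth less than $T$. By induction,

$$\boldsymbol r\cdot\boldsymbol v=\prod_t\big(1+\alpha_tf(x^t)\big).\tag{7}$$

*Step 2: the idealized weights are Taylor coefficients of $\boldsymbol z(s)$.* Expand the product defining $\boldsymbol z(s)$. Each occurrence of $S$ or $S^\top$ carries a factor $s/3$, and reaching depth $k$ takes at least $k$ occurrences of $S$. At a node of depth $k$, the coefficient of $s^k$ thus consists exactly of the terms with $k$ occurrences of $S$ and none of $S^\top$. Hence

$$(\boldsymbol z_k)_\nu=3^{-k}v_\nu\qquad\text{whenever }|\nu|=k.$$

If $v_\nu\ne0$, the instances of $\nu$ form a subsequence of $x^1,\dots,x^T$. If also $r_\nu\neq0$, these instances determine the labels of $\nu$ by (6). So at most $\binom Tk$ nodes of depth $k$ contribute to $\boldsymbol r\cdot\boldsymbol v$. The Cauchy–Schwarz inequality and Parseval's identity on the circle $|s|=\rho$ give

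$$(\boldsymbol r\cdot\boldsymbol v)^2\le K\sum_k\Big(\frac\rho3\Big)^{2k}\sum_{|\nu|=k}v_\nu^2\le K\sum_k\rho^{2k}\|\boldsymbol z_k\|^2\le K\max_{|s|=\rho}\|\boldsymbol z(s)\|^2.\tag{8}$$

*Step 3: the copies in the network control this circle.* Let $m=\max_{s\in[-1,1]}\|\boldsymbol z(s)\|$. Then

$$m\ge\|\boldsymbol z(0)\|\ge\prod_t(1-|\alpha_t|)\ge e^{-2A}.$$

On the closed unit disc, $\|\boldsymbol z(s)\|\le\prod_t(1+2|\alpha_t|)\le e^{2A}\le me^{4A}$. We apply two classical inequalities for polynomials, proved as Lemma 10 in Appendix A, with $B=4A$. As $16/\pi\le6$, they give

$$\max_{|s|=\rho}\|\boldsymbol z(s)\|\le m\,e^{6\rho A}\le\sqrt{2T+1}\;e^{6\rho A}\,\|\boldsymbol z\|.\tag{9}$$

*Step 4: take logarithms.* Combining (7), (8) and (9),

$$\sum_t\log\big(1+\alpha_tf(x^t)\big)\le\tfrac12\log\big((2T+1)K\big)+6\rho A+\log\|\boldsymbol z\|.$$

The left side is at least $\sum_t(\alpha_tf(x^t)-\alpha_t^2)$, because $\log(1+a)\ge a-a^2$ for $|a|\le1/2$. By (2), $\log\|\boldsymbol z\|\le\sum_t(\alpha_t\hat y^t+2\alpha_t^2)$. Rearranging and dividing by $\eta$ proves the lemma. $\blacksquare$

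**Proof of Theorem 4** The left side of (5) is affine in $f$, so we may assume $f\in\mathcal C$. If $r_\nu\ne0$, then every label in $\nu$ agrees with $f$. Appending a further mistake $(x,f(x))$ gives another node of the SOA tree, so the tree follows $f$. Moreover $P_k\le2^k$ for $k\le d$, and $P_k=0$ for $k>d$.

Take $\rho=d/(3T)$ and write $\lambda=\log(eT/d)\ge1$. Since $\sum_{k\le d}\binom Tk\le(eT/d)^d$,

$$\tfrac12\log K\le d\log(18T/d)+\tfrac12d\lambda\le3.4\,d\lambda .$$

Since $\log(eT)\le d\lambda$, we also have $\frac12\log(2T+1)\le0.55\,d\lambda$. Finally, $6\rho\sum_t|g^t|\le d/\eta$. Adding these terms in Lemma 5 proves (5).

For (a), convexity bounds the regret by the left side of (5), and $|g^t|\le1$. This gives the claim when $D\le3T/4$. Otherwise the claimed bound exceeds $3T$, and it holds because $|\hat y^t-f(x^t)|\le3$.

For (b), we have $|g^t|\le3$ and $\eta\le1/12$, so (5) applies. Let $L_{\rm GD}$ and $L_f$ be the two total squared losses. By convexity, the left side of (5) is at least $(L_{\rm GD}-L_f)/2$. With $\beta=6\eta$, this gives $L_{\rm GD}-L_f\le12D/\beta+\beta L_{\rm GD}$, and so

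$$L_{\rm GD}-L_f\le\frac{\beta L}{1-\beta}+\frac{12D}{\beta(1-\beta)}=24D\Big(1+\sqrt{1+L/(12D)}\Big)\le48D+7\sqrt{LD}.\qquad\blacksquare$$

## 5. Reparameterizations for Real-Valued Classes

A class $\mathcal F$ of functions $\mathcal X\to[-1,1]$ is *online learnable* if some algorithm has regret $o(T)$ for the absolute loss. This holds exactly when the sequential fat-shattering dimension of $\mathcal F$ is finite at every scale (Rakhlin et al., 2015). The next theorem shows that it also holds exactly when GD has regret $o(T)$ with some feature maps of norm at most two.

We need an algorithm only for the labels $\pm1$. We may assume that it predicts in $[-1,1]$ and is deterministic, since clipping and averaging its predictions do not increase the expected loss.

**Theorem 6 (Reparameterized bound for any learnable class)** *Suppose that some algorithm has absolute-loss regret at most $V$ against $\mathcal F$ on all sequences of $T$ examples with labels $\pm1$, where $1\le V\le T$. Then there are a feature map with $\|\Phi(x)\|\le2$ and a start vector for which update (1) with $\eta=\frac12(V/T)^{1/4}$ has regret at most*

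$$16\,T^{3/4}V^{1/4}$$

*against $\mathcal F$, on every sequence of $T$ instances and convex 1-Lipschitz losses.*

**Proof** Let the tree contain all sequences of at most $T$ labeled examples. For $|\nu|<T$, let $h_\nu(x)$ be the prediction of the given algorithm on $x$ after it has seen $\nu$. At depth $T$, put $h_\nu=0$. This tree follows every $f\in\mathcal F$. We use its feature map (4).

Let $\nu$ have depth $k\ge1$ and $r_\nu\ne0$, and run the given algorithm on $\nu$. In a trial with instance $x$ and prediction $h$, the label is $\sigma=\operatorname{sign}(f(x)-h)$. The regret in that trial is therefore

$$|h-\sigma|-|f(x)-\sigma|=\sigma\,(f(x)-h)=|f(x)-h|.$$

Extend $\nu$ to length $T$ by the same labeling rule, breaking ties arbitrarily. The added trials have non-negative regret. Hence the absolute values of the $k$ residuals in $r_\nu$ sum to at most $V$. The inequality of arithmetic and geometric means gives $P_k\le(V/k)^k\le V^k/k!$. Using $\binom Tk\le T^k/k!$ and $\sum_k(a^k/k!)^3\le e^{3a}$ for $a\ge0$, we obtain

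$$K\le\sum_{k\ge0}\frac{(9TV^2/\rho^2)^k}{(k!)^3}\le\exp\Big(3\,(9TV^2/\rho^2)^{1/3}\Big).$$

Put $\delta=(V/T)^{1/4}$ and $\rho=\eta=\delta/2$. Then $\frac12\log K\le\frac32\,36^{1/3}\,T\delta^2\le5T\delta^2$. Also $\frac12\log(2T+1)\le\frac12\sqrt{2T}\le\frac34T\delta^2$, since $T\delta^2=\sqrt{TV}\ge\sqrt T$. By convexity and Lemma 5, the regret is at most $(11.5+3+1.5)\,T\delta=16\,T\delta$. $\blacksquare$

## 6. Lower Bounds

We now restrict the feature map to $\Phi(x)=\operatorname{diag}(\phi_i(x))$, with arbitrary features $\phi_i$. Writing $w_i=u_i^2$, the prediction is $\sum_iw_i\phi_i(x)$, and (1) is a multiplicative update of the probability vector $\boldsymbol w$. This case includes all commuting families of finite symmetric matrices. They are diagonal in a common orthonormal basis, and (1) does not depend on the basis.

Let $\mathcal C$ be a class of possibly partial concepts on a finite domain. Fix $\eta=1/2$ and $\gamma=1/8$ in Algorithm 2. Define $M_{\rm sym}(\mathcal C)$ as its worst-case number of updates on realizable sequences, minimized over all start vectors and all feature maps of norm at most one. Define $M_{\rm diag}(\mathcal C)$ in the same way for diagonal maps. Theorems 1 and 2 give

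$$\operatorname{Ldim}(\mathcal C)\le M_{\rm sym}(\mathcal C)\le8.7\operatorname{Ldim}(\mathcal C).$$

The diagonal network is governed by a different quantity. Suppose that Alice holds $c\in\mathcal C$, Bob holds an instance $x$ on which $c$ is defined, and they share random coins. Let $R(\mathcal C)$ be the least length of a single message from Alice that lets Bob output $c(x)$ with probability at least $7/8$, for all such pairs.

**Theorem 7 (The power of the diagonal network)** *For every such class, $M_{\rm diag}(\mathcal C)\le3.2\,R(\mathcal C)$ and $R(\mathcal C)=O(M_{\rm diag}(\mathcal C)+1)$.*

The proof is in Appendix B. For total concepts, $R(\mathcal C)$ also characterizes the sample complexity of learning with pure differential privacy (Feldman and Xiao, 2014). Restricting the network to diagonal features thus has the same cost, up to constants, as requiring pure privacy.

Our first example is to the diagonal network what the Hadamard problem is to kernels. It is the *hidden matching* class, defined for $n$ divisible by four. An instance is the symmetric $n\times n$ adjacency matrix $E$ of a matching with $n/4$ edges, each signed $\pm1$. A concept is a vector $\boldsymbol\psi\in\{\pm1/\sqrt n\}^n$. The label is $2\boldsymbol\psi^\top E\boldsymbol\psi$ if this number is $\pm1$, and is undefined otherwise.

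**Corollary 8 (Exponential separation)** *For the hidden matching class, $M_{\rm diag}=\Omega(\sqrt n)$ and $M_{\rm sym}\le140\log n$.*

**Proof** Gavinsky et al. (2008, Theorem 2 with $\alpha=1/4$) prove $R=\Omega(\sqrt n)$ for this problem. Their proof is distributional and so allows shared coins. Theorem 7 gives the first claim.

For the second claim we use matrix multiplicative weights. With rate $1/4$, on $M$ symmetric gain matrices of norm at most one, its regret against any density matrix is at most $M/4+4\log n$ (Arora and Kale, 2007). Predict the sign of $\operatorname{tr}(WE)$, where $W$ is its current matrix, and give it the gain matrix $yE$ after each mistake. In such a trial it gains at most zero, while $\boldsymbol\psi\boldsymbol\psi^\top$ gains $1/2$. Hence it makes at most $16\log n$ mistakes. So $\operatorname{Ldim}\le16\log n$, and Theorem 2 applies. $\blacksquare$

Our second example has total concepts and an unbounded gap, even for i.i.d. data. For a prime $p$, let the concepts be the $p^2$ non-vertical lines in $\mathbb F_p^2$, with label $+1$ on the line and $-1$ elsewhere. This class was studied by Aaronson (2004) and by Feldman and Xiao (2014). Its Littlestone dimension is at most two: predict $-1$ on new points until two positive points determine the line.

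**Theorem 9 (Lower bound for multiplicative updates)** *Consider an algorithm that predicts $\hat y^t=\sum_iw_i^t\phi_i(x^t)$ with fixed features $|\phi_i|\le B$. Assume that $\boldsymbol w^1$ is a fixed probability vector, that $\boldsymbol w^t$ depends only on earlier examples, and that $0\le w_i^{t+1}\le\kappa w_i^t$. Draw a line $\ell$ uniformly, and draw the instances independently from the equal mixture of the uniform distributions on $\ell$ and on the plane. Then*

$$\mathbb E\,|\hat y^t-y^t|\ge1-\frac{2B\kappa^{t-1}}{\sqrt p}.$$

**Proof** Let $\phi_i(\ell)$ and $\bar\phi_i$ be the averages of $\phi_i$ over the line and over the plane. Given $\ell$, the correlation of feature $i$ with the label is

$$q_i(\ell)=\mathbb E\,[\,y\,\phi_i(x)\mid\ell\,]=\tfrac12\big(\phi_i(\ell)-\bar\phi_i\big)+\phi_i(\ell)/p.$$

For a uniform slope $a$ and intercept $b$, the points $(j,aj+b)$ with $j\in\mathbb F_p$ are pairwise independent. So $\phi_i(\ell)$ has mean $\bar\phi_i$ and variance at most $B^2/p$. Therefore

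$$\mathbb E\,|q_i(\ell)|\le2B/\sqrt p.\tag{10}$$

Since $w_i^t\le\kappa^{t-1}w_i^1$, we get $\mathbb E\,[y^t\hat y^t]\le\kappa^{t-1}\sum_iw_i^1\,\mathbb E|q_i(\ell)|\le2B\kappa^{t-1}/\sqrt p$. Finally, $|\hat y^t-y^t|\ge1-y^t\hat y^t$. $\blacksquare$

Now take the disjoint union of these planes over all primes, with each line labeled $-1$ outside its own plane. This single class still has Littlestone dimension at most two. By Theorem 9, every such multiplicative update has worst-case regret at least $T$ on it. This remains true if the features and the finite bounds $B$ and $\kappa$ depend on $T$. By Theorem 4, GD with non-commuting features has regret $O(\sqrt{T\log T})$.

The same computation gives the entry $\Theta(\log p)$ of Table 1. Appendix B shows that for each line there are weights $\boldsymbol w\le9^{M_{\rm diag}}\boldsymbol w^1$ with margin above $1/8$ everywhere. Then (10) gives $1/8\le2\cdot9^{M_{\rm diag}}/\sqrt p$. The matching upper bound follows from Theorem 7, because Alice can send the line.

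These lower bounds rely on bounded update factors. They do not cover the Halving algorithm, whose renormalization can raise a weight by an arbitrarily large factor in one trial.

## 7. Open Problems

The mistake bound of Theorem 2 is optimal up to a constant, but the regret bounds leave gaps. Theorem 4 exceeds the optimal regret by a factor of order $\sqrt{\log(eT/d)}$. Theorem 6 loses a fourth root in the average regret. We do not know whether either loss is inherent to quadratic models, or whether a third layer would help.

Our feature maps are built from an online algorithm for the class. It would be useful to find classes for which a small and explicit non-commuting feature map beats every diagonal one. More generally, how many weights does GD need in order to make $O(d)$ mistakes on a given class? Our networks also start from a specific weight vector, and we do not know how much of their power survives a random initialization.

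## Appendix A. Two Inequalities for Polynomials

The first inequality is of Nikolskii type. The second is a case of the two-constants theorem (see Ransford, 1995).

**Lemma 10** *Let $\boldsymbol z(s)$ be a nonzero polynomial of degree at most $T$ with coefficients in $\mathbb R^N$, and let $m=\max_{s\in[-1,1]}\|\boldsymbol z(s)\|$.*

*(i) With the points $s_j$ of Section 4, $\;m^2\le\frac{2T+1}{T+1}\sum_{j=1}^{T+1}\|\boldsymbol z(s_j)\|^2$.*

*(ii) If $\|\boldsymbol z(s)\|\le me^B$ on the closed unit disc, then $\|\boldsymbol z(s)\|\le m\,e^{4B|s|/\pi}$ for $|s|<1$.*

**Proof** (i) Write $\boldsymbol z(\cos\theta)=\sum_{k=0}^T\boldsymbol a_k\cos k\theta$. Over the angles $\theta_j=(2j-1)\pi/(2T+2)$, the average of $\cos k\theta_j$ is zero for $1\le k\le2T$. Hence

$$\frac1{T+1}\sum_j\|\boldsymbol z(s_j)\|^2=\|\boldsymbol a_0\|^2+\frac12\sum_{k=1}^T\|\boldsymbol a_k\|^2.$$

We have $m\le\sum_k\|\boldsymbol a_k\|$. By the Cauchy–Schwarz inequality, the square of this sum is at most $1+2T$ times the right side.

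(ii) The coefficients are real, so by conjugation it suffices to consider the open upper half-disc. On it, the function

$$\omega(s)=\frac2\pi\arg\frac{1+s}{1-s}$$

is harmonic and takes values in $(0,1)$. It tends to $0$ on the segment $(-1,1)$ and to $1$ on the open semicircle.

The function $\log\|\boldsymbol z(s)\|-\log m-B\omega(s)$ is subharmonic and bounded above. Its upper limit is at most zero at every boundary point other than $\pm1$. The maximum principle for such functions allows finitely many exceptional boundary points, so this function is at most zero throughout. Finally,

$$\tan\frac{\pi\omega(s)}2=\frac{2\operatorname{Im}s}{1-|s|^2}\le\frac{2|s|}{1-|s|^2}=\tan\big(2\arctan|s|\big),$$

which gives $\omega(s)\le4|s|/\pi$. $\blacksquare$

## Appendix B. Proof of Theorem 7

**From a protocol to a network.** Take a protocol with messages of $R=R(\mathcal C)$ bits. There are finitely many deterministic protocols, so we may assume that the shared coin $\xi$ takes finitely many values. Create one feature for each pair of a coin value $\xi$ and a message. Its value on $x$ is Bob's output, and its start weight is $w_i^1=2^{-R}\Pr(\xi)$.

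Let $c$ be the target, and let $\phi_\xi$ be the feature belonging to $\xi$ and to the message that Alice sends for $c$ and $\xi$. For each example, $\phi_\xi(x^t)=y^t$ with probability at least $7/8$. Consider $M$ update trials. Keeping only these features and applying Jensen's inequality,

$$\|\boldsymbol z\|^2\ge2^{-R}\,\mathbb E_\xi\prod_{t=1}^M\big(1+\tfrac12y^t\phi_\xi(x^t)\big)^2\ge2^{-R}\exp\Big(2M\big(\tfrac78\log\tfrac32+\tfrac18\log\tfrac12\big)\Big)\ge2^{-R}e^{0.536M}.$$

By (2), $\|\boldsymbol z\|^2\le(11/8)^M\le e^{0.319M}$. Hence $M\le R\log2/0.217\le3.2R$.

**From a network to a protocol.** Take a diagonal network that makes at most $M=M_{\rm diag}(\mathcal C)$ updates. In one update, $w_i$ is multiplied by a number in $[1/4,9/4]$ and divided by an average of such numbers. So it grows by a factor of at most nine.

Alice repeatedly gives the network an example $(x,c(x))$ on which its margin is at most $1/8$. After at most $M$ updates no such example remains. She then holds a probability vector $\boldsymbol w$ with

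$$\boldsymbol w\le9^M\boldsymbol w^1\quad\text{componentwise},\qquad c(x)\sum_iw_i\phi_i(x)>\frac18\quad\text{wherever $c$ is defined}.$$

Suppose Bob had $k=384$ independent indices drawn from $\boldsymbol w$. By Hoeffding's inequality, the sign of the sum of their features at $x$ would equal $c(x)$, except with probability at most $e^{-k/128}=e^{-3}$.

Alice conveys such a tuple by rejection sampling. Let $Q=9^{kM}$. The shared coins specify $3Q$ independent $k$-tuples of indices drawn from $\boldsymbol w^1$. Alice accepts a tuple $(i_1,\dots,i_k)$ with probability $Q^{-1}\prod_jw_{i_j}/w^1_{i_j}\le1$, and she sends the position of the first accepted tuple. That tuple has the required distribution.

Each tuple is accepted with overall probability $1/Q$, so all are rejected with probability at most $e^{-3}$. In that case she sends an arbitrary position. The total error probability is at most $2e^{-3}<1/8$, and the message has $\lceil\log_2(3Q)\rceil=O(M+1)$ bits. $\blacksquare$
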